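# Consensus on infinite networks with time-varying delays: recurrence, a Harnack inequality, and a counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a fixed finite network, bounded propagation delays do not affect whether consensus is reached. We examine this principle on countable networks, where consensus means asymptotic agreement of any two agents. It remains true for time-independent delays, but there is a Cayley graph on which arbitrarily small time-varying delays destroy consensus. We then prove the principle for two classes of undirected networks. The first consists of the recurrent networks with weighted degrees bounded below, under bounded delays; this settles the case of planar graphs of bounded degree. The second consists of the networks with Gaussian or sub-Gaussian heat kernel bounds. There, disagreement decays as a power of time whenever the mean delays are uniformly bounded, and for bounded delays a parabolic Harnack inequality holds at all large scales.

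## 1 Consensus problems on infinite networks

In the linear consensus problem, each agent $i\in V$ moves its opinion toward a weighted average of the opinions of its neighbors:
$$\dot x_i(t)=\sum_{j\in V}p_{ij}\,(x_j(t)-x_i(t)).\tag{1}$$
Here $V$ is countable and $P=[p_{ij}]$ is a stochastic matrix with finitely many nonzero entries in each row. If the agents update at varying speeds and information takes time to travel, the model becomes
$$\dot x_i(t)=g_i(t)\sum_{j\in V}p_{ij}\Big(\int_{[0,\infty)}x_j(t-\theta)\,\eta_{ij}(t,d\theta)-x_i(t)\Big).\tag{2}$$
Throughout, the *gains* satisfy $\kappa^{-1}\le g_i(t)\le\kappa$, and the *delay distributions* $\eta_{ij}(t,\cdot)$ are probability measures. Both are defined for all $t\in\mathbb R$ and are only assumed to be Borel in $t$. By Picard iteration, a bounded Borel history on $V\times(-\infty,0]$ determines a unique bounded solution.

On an infinite network, even the solutions of (1) need not have limits. We therefore say that the system *reaches consensus* if $x_i(t)-x_j(t)\to0$ for all $i,j$ and every bounded history. Bounded vectors in the kernel of the Laplacian $L=I-P$ are equilibria of (2), so the following *Liouville property* is necessary.

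> **(H1)** Every bounded solution of $Lh=0$ is constant.

For finite $V$, (H1) says that zero is a simple eigenvalue of $L$. Atay [1] uses the duality with Markov processes to show that this condition gives consensus under a fixed distributed propagation delay, and mentions both countable $V$ and delays $\tau_{ij}(t)$ as related settings. On finite networks, robustness to bounded time-varying delays is well established [2, 3, 4]. Those proofs contract the spread of all opinions by a factor that depends on the number of agents, and they do not extend to infinite networks.

Our question is whether (H1) still decides consensus when $V$ is infinite. Section 2 constructs the dual process of (2) and deduces that it does when the coefficients are independent of time. Section 3 shows that it does not in general, however small the delays are.

The two main results concern undirected networks. Section 4 proves consensus under all bounded delays on recurrent networks with weighted degrees bounded below. Hence (H1) is necessary and sufficient on planar graphs of bounded degree. Section 5 treats networks with two-sided heat kernel bounds, such as $\mathbb Z^d$ with arbitrary symmetric weights between two positive constants. It gives a power-law rate of consensus when the mean delays are bounded, and a Harnack inequality when the delays themselves are bounded. Section 6 relates this inequality to earlier work and applies it to a parabolic equation.

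## 2 The dual Markov process

We write $x(z)=x_i(t)$ for $z=(i,t)$. Let $(X_n)$ be the Markov chain with matrix $P$ started at $i$. Let $\xi_0,\xi_1,\dots$ be independent exponential variables of mean one, independent of $X$, and put $\Sigma_n=\xi_0+\dots+\xi_n$. Starting from $T_0=t$, define $S_n<T_n$ and $T_{n+1}$ by
$$\int_{S_n}^{T_n}g_{X_n}(s)\,ds=\xi_n,\qquad T_{n+1}=S_n-\theta_n,$$
where $\theta_n$ is drawn from $\eta_{X_nX_{n+1}}(S_n,\cdot)$ using fresh randomness. Then $Z_n=(X_n,T_n)$ is a Markov chain, whose law we denote by $\mathbb P_z$.

We picture a walker moving backward in time. It is *awake* at $X_n$ during $(S_n,T_n]$, jumps at time $S_n$, and is *asleep* at $X_{n+1}$ for a time $\theta_n$. Gains and delays affect its timetable, but not the law of its path. Note that $\xi_n/\kappa\le T_n-S_n\le\kappa\xi_n$.

A bounded Borel function $x$ on $V\times(-\infty,b]$ is a *solution in* $D=B\times[a,b]$ if, for each $i\in B$, $x_i$ is absolutely continuous on $[a,b]$ and satisfies (2) almost everywhere there. It is a *supersolution* if (2) holds with "$\ge$".

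**Lemma 1.**

1. *If $x$ is a bounded solution for $t\ge0$ and $\nu=\min\{n:S_n<0\}$, then $x(z)=\mathbb E_z\,x(X_\nu,T_\nu\wedge0)$.*
2. *If $x\ge0$ is a supersolution in $D$ and $z\in D$, then*
$$x(z)\ge\lambda\,\mathbb P_z\big(Z\text{ visits }\{x\ge\lambda\}\text{ before leaving }D\big).$$

*Proof.* For a solution, variation of constants on $[a,t]$ reads
$$x(z)=\mathbb E_z\big[x_i(a)\mathbf 1_{\{S_0<a\}}+x(Z_1)\mathbf 1_{\{S_0\ge a\}}\big].\tag{3}$$
Since $\nu<\infty$ almost surely, iteration with $a=0$ gives the first statement. For a supersolution, (3) holds with "$\ge$". If $x\ge0$, it follows that $x(Z_n)\mathbf 1_{\{Z_0,\dots,Z_n\in D\}}$ is a supermartingale, which gives the second. ∎

For fixed delays, a standard zero–two law argument (cf. [5]) now applies.

**Proposition 1.** *If the $g_i$ and $\eta_{ij}$ do not depend on $t$, then (2) reaches consensus if and only if (H1) holds.*

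*Proof.* Only sufficiency remains to be shown. An exponential variable of rate at most $\kappa$ is distributed as one of rate $\kappa$ plus an independent nonnegative variable. Hence $(X_n,t-T_n)$ has the law of $(X_n,\Gamma_n+W_n)$, where $\Gamma_n$ is a gamma variable of shape $n$ and rate $\kappa$, independent of $(X_n,W_n)$. This law does not depend on $t$.

By (3), $x_i(t)=\mathbb E\,x(Z_n)+o(1)$ as $t\to\infty$ with $n$ fixed. For fixed $s$, the total variation distance between $\Gamma_n$ and $\Gamma_n+s$ tends to zero as $n\to\infty$. Therefore $x_i(t+s)-x_i(t)\to0$.

Every sequence of times tending to infinity has a subsequence along which all $x_j$ converge, say to $h_j$. Dominated convergence in (3) gives $h=Ph$, so $h$ is constant. ∎

## 3 Loss of consensus under time-varying delays

If the position of the walker reveals how many steps it has made, the delays can be chosen to keep slow walkers slow and fast walkers fast. This happens on the lamplighter graph $\mathbb Z_2\wr\mathbb Z^2$.

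A vertex of this graph consists of a finite set of lit lamps in $\mathbb Z^2$ and a position in $\mathbb Z^2$. Its 16 neighbors arise by moving the position to an adjacent site and setting the lamps at the old and new positions arbitrarily. With $p_{ij}=1/16$ on edges, this Cayley graph satisfies (H1), by a theorem of Kaimanovich and Vershik [6].

**Theorem 1.** *On this graph, with $g_i\equiv1$, system (2) reaches consensus for all time-independent delays. For every $\tau>0$, however, there are discrete delays $\tau_{ij}(t)\in\{0,\tau\}$ for which it does not.*

*Proof.* The first assertion is Proposition 1. Let $\ell(i)$ be the number of lit lamps of $i$, and let $o$ be the vertex with position $0$ and no lit lamps. Put $\Phi(l)=\frac2\pi l\log(1+l)$ for $l\ge0$, $\Phi(l)=0$ for $l<0$, and $\varphi=\Phi\circ\ell$.

The range of the planar simple random walk is almost surely asymptotic to $\pi n/\log n$ [7]. Given that walk, the lamps on its range at any step $n\ge1$ are independent and fair. By Hoeffding's inequality and the Borel–Cantelli lemma, the chain started at $o$ therefore satisfies
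$$\Phi(\ell(X_n)+k)/n\to1\quad\text{almost surely, for each }k\in\mathbb Z.\tag{4}$$
Fix $c$ with $(1+\tau)^{-1}<c<1$. By (4), there is $K$ such that the event
$$\mathsf{Slow}=\{\varphi(X_n)<c(\Sigma_n+n\tau)+K\text{ for all }n\}$$
has probability at least $0.9$ from $o$.

Still starting from $o$, choose $k\in\mathbb N$ so that, with probability at least $0.95$, $\Phi(\ell(X_n)+k)\ge c\Sigma_n+K$ for all $n$. Then choose $n_0$ so that, with probability at least $0.95$, $\Phi(\ell(X_n)-k)\ge c\Sigma_n+K$ for all $n>n_0$. Let $o'$ have position $0$ and $k$ lit lamps, all at distance greater than $n_0$. The chain from $o'$ is obtained from the chain from $o$ by flipping these lamps. Hence
$$\mathsf{Fast}=\{\varphi(X_n)\ge c\Sigma_n+K\text{ for all }n\}$$
has probability at least $0.9$ from $o'$.

Let $t_m=m!$. For $t\in(t_{m-1},t_m]$, set $\tau_{ij}(t)=\tau$ if $\varphi(i)<c(t_m-t)+K$. In all other cases set $\tau_{ij}(t)=0$. Take the history of agent $i$ to be identically $1$ if $\varphi(i)\in\bigcup_m[ct_m,2t_m]$, and identically $0$ otherwise.

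Start the walker at time $t_m$, using the same $X$ and $\xi$ for all $m$. On $\mathsf{Slow}$, induction shows that it sleeps after every jump made at a time greater than $t_{m-1}$. On $\mathsf{Fast}$ it sleeps after none of these jumps. Since $t_{m-1}/t_m\to0$ and $\Sigma_n/n\to1$, it makes only $o(t_m)$ jumps in $[0,t_{m-1}]$.

Thus $\nu/t_m$, and by (4) also $\varphi(X_\nu)/t_m$, tends to $(1+\tau)^{-1}$ on $\mathsf{Slow}$ and to $1$ on $\mathsf{Fast}$. Lemma 1 gives $\limsup x_o(t_m)\le0.1$ and $\liminf x_{o'}(t_m)\ge0.9$. ∎

## 4 Recurrent networks

From now on the network is connected and *undirected*: $p_{ij}=w_{ij}/\mu_i$, where $w_{ij}=w_{ji}\ge0$ and $\mu_i=\sum_jw_{ij}$ is the weighted degree. Then $P$ is a self-adjoint contraction on $\ell^2(\mu)$. The heat kernel $H_n(i,j)=(P^n)_{ij}/\mu_j$ is symmetric, and
$$H_{2n+l}(i,i)\le H_{2n}(i,i)=\|H_n(i,\cdot)\|^2_{\ell^2(\mu)},\qquad l\ge0.\tag{5}$$
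In this section all $\eta_{ij}(t,\cdot)$ are supported in $[0,\tau]$ for some $\tau>0$, and we assume the following.

> **(H2)** The chain $X$ is recurrent, and $\mu_*:=\inf_i\mu_i>0$.

Start two walkers at $(i,t)$ and $(i',t)$, where $i$ and $i'$ are neighbors, and let $s\ge0$ denote the elapsed time. We cancel the common part of their laws at the times $s=\tau,2\tau,\dots$, as follows.

Let $m_j(s)$ be the probability that the first walker is at $j$ and not yet cancelled. Let $h_j(s)\le m_j(s)$ be the probability that it is, in addition, awake. Define $m'_j,h'_j$ likewise for the second walker. At time $l\tau$ put $c_l(j)=\min(h_j,h'_j)$, evaluated before cancellation. If the first walker is awake at $j$, cancel it with probability $c_l(j)/h_j$, and treat the second walker in the same way.

Cancellation is only a label and does not change the motion. The two cancellation times have the same law; denote the first by $\zeta$. By the lack of memory of the $\xi_n$, the parts cancelled at elapsed times less than $t$ contribute equally to the formula in Lemma 1(1). Therefore
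$$|x_i(t)-x_{i'}(t)|\le2\|x\|_\infty\,\mathbb P(\zeta\ge t).\tag{6}$$

**Lemma 2.** *There is a constant $C$, depending only on $\kappa,\tau,\mu_*$ and $w_{ii'}$, such that*
$$\int_0^\infty\sum_j h_j(s)^2/\mu_j\,ds\le C.$$

*Proof.* Let $(l-1)\tau<s<l\tau$. A walker located at $j$ at time $s$ makes no jump up to time $(l+1)\tau$ with conditional probability at least $e^{-2\kappa\tau}$, and it is then awake. Of this mass, at most $c_l(j)$ is cancelled at time $l\tau$. The same holds for both walkers, so
$$c_l(j)+c_{l+1}(j)\ge e^{-2\kappa\tau}\min(m_j(s),m'_j(s)).$$
Since $\sum_{l,j}c_l(j)\le1$, we obtain
$$\int_0^\infty\sum_j\min(m_j,m_j')\,ds\le2\tau e^{2\kappa\tau}.\tag{7}$$

Next put $v_j(s)=\mu_j^{-1}\int_0^sg_j(t-u)(h_j-h'_j)(u)\,du$. Because $\mu_*>0$, this is a Lipschitz curve in $\ell^2(\mu)$. Cancellation does not change $m-m'$, and an awake walker jumps from $j$ to $k$ at rate $g_jp_{jk}$. By the symmetry of $w$,
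$$(m-m')/\mu=(\delta_i-\delta_{i'})/\mu-Lv.$$
Take the inner product with $\dot v$ in $\ell^2(\mu)$ and integrate:
$$\int_0^s\sum_j\frac{g_j}{\mu_j}(h_j-h_j')(m_j-m_j')\,du=v_i-v_{i'}-\tfrac12\langle v,Lv\rangle\le\frac1{2w_{ii'}}.$$
The last step uses $\langle v,Lv\rangle\ge w_{ii'}(v_i-v_{i'})^2$. Finally,
$$(h_j-h_j')(m_j-m_j')\ge h_j^2-2m_jm_j'\ge h_j^2-2\min(m_j,m_j'),$$
and (7) completes the proof. ∎

Recurrence supplies a square-integrable function whose sum along the path diverges. Put $\gamma_n=\sum_{k\le n}H_{2k}(i,i)$ and
$$\psi_n(j)=\sup_{k\ge n}\gamma_k^{-3/4}H_k(i,j).$$

**Lemma 3.** *We have $\sum_n\|\psi_n\|^2_{\ell^2(\mu)}<\infty$, whereas $\sum_n\psi_n(X_n)=\infty$ almost surely for the chain started at $i$.*

*Proof.* Stein's maximal theorem for self-adjoint Markov operators [8] states that $\|\sup_k|P^kf|\|\le C\|f\|$ in $\ell^2(\mu)$. Applied to $f=H_n(i,\cdot)$, it gives $\|\psi_n\|^2\le C(\gamma_n-\gamma_{n-1})\gamma_n^{-3/2}$, with $\gamma_{-1}=0$. This is summable.

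Let $Y_n=\sum_{k\le n}H_k(i,X_k)$, so that $\mathbb EY_n=\gamma_n$. For $k\le n$, the strong Markov property at the first visit to $i$ and (5) give
$$\mathbb E\Big[\sum_{l=k}^nH_l(i,X_l)\,\Big|\,X_k\Big]=\sum_{l=k}^nH_{2l-k}(X_k,i)\le\sum_{l\le2n}H_l(i,i)\le2\gamma_n.$$
Hence $\mathbb EY_n^2\le4\gamma_n^2$, and the Paley–Zygmund inequality yields $\mathbb P(Y_n\ge\gamma_n/2)\ge1/16$.

By recurrence, $\gamma_n\to\infty$. Since $\sum_k\psi_k(X_k)\ge\gamma_n^{-3/4}Y_n$ for every $n$, the series diverges with probability at least $1/16$. Divergence is a tail event, and a recurrent chain started at a fixed state has a trivial tail $\sigma$-field [9]. ∎

The two lemmas together give the first main result.

**Theorem 2.** *Let the network be connected and undirected and satisfy (H2). Then (2) reaches consensus for all gains in $[\kappa^{-1},\kappa]$ and all time-varying delay distributions supported in $[0,\tau]$. For fixed $i,j,\kappa,\tau$, the convergence $x_i(t)-x_j(t)\to0$ is uniform over the gains, the delays, and the histories bounded by one.*

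*Proof.* It suffices to consider neighbors $i,i'$. Let $K=2\kappa+\tau$. By Lemmas 2 and 3 and the Cauchy–Schwarz inequality,
$$\int_0^\infty\sum_j\psi_{\lfloor s/K\rfloor}(j)\,h_j(s)\,ds\le C.$$
The left side is the expected integral of $\psi_{\lfloor s/K\rfloor}$ over the awake periods of the first walker before $\zeta$.

The $n$th awake period has length at least $\xi_n/\kappa$. If $\Sigma_n\le2n$, it ends by the elapsed time $Kn$. As $\psi_n$ is nonincreasing in $n$, we get $\mathbb E[\Xi_t;\zeta\ge t]\le C$, where
$$\Xi_t=\kappa^{-1}\sum_{n\le t/K}\xi_n\psi_n(X_n)\mathbf 1_{\{\Sigma_n\le2n\}}.$$
The law of $\Xi_t$ does not depend on the gains or delays. By Lemma 3, the law of large numbers, and the independence of $\xi$ and $X$, we have $\Xi_t\to\infty$ almost surely. For every $M>0$,
$$\mathbb P(\zeta\ge t)\le C/M+\mathbb P(\Xi_t<M),$$
and the theorem follows from (6). ∎

**Corollary 1.** *For a connected planar graph with bounded degrees and unit weights, the following are equivalent: (H1); recurrence; consensus of (2) for all gains as above and all uniformly bounded time-varying delays.*

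*Proof.* Benjamini and Schramm [10] proved that a transient planar graph of bounded degree carries a nonconstant bounded harmonic function. So (H1) implies recurrence. Recurrence implies consensus by Theorem 2, and consensus implies (H1). ∎

## 5 A Harnack inequality under delays

We now turn to a class of networks that includes transient ones. Let $d$ be the graph distance, $B(i,r)=\{j:d(i,j)\le r\}$, and $\mathrm{Vol}(i,r)=\mu(B(i,r))$.

> **(H3)** There are $p_0>0$, $\beta\ge2$ and $C_0$ such that $p_{ij}\ge p_0$ on edges, $\mathrm{Vol}(i,2r)\le C_0\mathrm{Vol}(i,r)$, and for $n\ge1$,
> $$H_n(i,j)\le\frac{C_0}{\mathrm{Vol}(i,n^{1/\beta})}\exp\Big[-\Big(\frac{d(i,j)^\beta}{C_0n}\Big)^{\frac1{\beta-1}}\Big],$$
> $$(H_n+H_{n+1})(i,j)\ge\frac{C_0^{-1}}{\mathrm{Vol}(i,n^{1/\beta})}\exp\Big[-\Big(\frac{C_0d(i,j)^\beta}{n}\Big)^{\frac1{\beta-1}}\Big]\quad\text{if }n\ge d(i,j).$$

Given the bound $p_0$, these conditions characterize the infinite networks whose undelayed discrete-time dynamics satisfies the parabolic Harnack inequality with time scale $r^\beta$ [11, 12]. For $\beta=2$ they are equivalent to volume doubling together with the Poincaré inequality. In particular, they hold on Cayley graphs of polynomial growth with any symmetric weights between two positive constants. Sierpiński graphs give examples with $\beta>2$.

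The delays may now be unbounded.

> **(H4)** $\int\theta\,\eta_{ij}(t,d\theta)\le\bar\tau$ for all $i,j,t$.

Both conditions are assumed throughout this section. Unless stated otherwise, constants depend only on $p_0,\beta,C_0,\kappa,\bar\tau$. We write $|F|$ for the product of $\mu$ and Lebesgue measure of a set $F\subset V\times\mathbb R$.

We follow the scheme of Krylov and Safonov [13]. Its usual starting point, an Aleksandrov-type maximum principle, is replaced by a count of the collisions of two walkers. The use of a potential function for two arbitrarily scheduled walkers goes back to Coppersmith, Tetali and Winkler [14]. The resulting bound, like Lemma 2, is related to the $L^2$ duality estimate of Pierre and Schmitt [15].

**Lemma 4.** *Let $N\ge2$ be an integer, $q=1-1/N$, and $I_n=(S_n\vee(T_n-1),T_n]$. For a Borel set $F\subset V\times\mathbb R$, put*
$$Y(F)=\sum_{n\ge N}q^{n-N}\int_{I_n}\mathbf 1_F(X_n,s)\,ds.$$
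*Then $\mathbb E_{(j,t)}Y(F)\le\big(NH_{2N}(j,j)\,|F|\big)^{1/2}$.*

*Proof.* The kernel $G=\sum_{n\ge0}q^nH_n$ is symmetric and satisfies $qPG(\cdot,l)=G(\cdot,l)-\delta_l/\mu_l$.

Take two independent walkers from $(j,t)$, and define pairs of indices as follows. Start with $(n_0,n_0')=(N,N)$. At step $k$, increase the first index by one if $S_{n_k}\ge S'_{n'_k}$, and the second otherwise.

Condition on the variables $X,T,S$ of both walkers up to their current indices. These determine which walker moves, and its new site is still distributed according to $P$. Write $G_k=G(X_{n_k},X'_{n_k'})$ and $e(l,l')=\mathbf 1_{\{l=l'\}}/\mu_l$. Whichever walker moves, symmetry gives
$$q\,\mathbb EG_{k+1}=\mathbb EG_k-\mathbb E\,e(X_{n_k},X'_{n_k'}).$$
Summing and using (5),
$$\mathbb E\sum_kq^ke(X_{n_k},X'_{n'_k})\le\mathbb EG_0=\sum_nq^nH_{2N+n}(j,j)\le NH_{2N}(j,j).\tag{8}$$

Suppose $s\in I_n\cap I'_{n'}$ with $n,n'\ge N$. The jump times of index at least $N$ that lie in $[s,\infty)$ are exactly $S_N,\dots,S_{n-1}$ and $S'_N,\dots,S'_{n'-1}$. Our rule processes jumps in decreasing order of time, so $(n,n')=(n_k,n_k')$ for $k=n+n'-2N$.

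Now let $f(l,s)=\mathbb E\sum_{n\ge N}q^{n-N}\mathbf 1_{\{X_n=l,\ s\in I_n\}}$. By independence,
$$\sum_l\int\frac{f(l,s)^2}{\mu_l}\,ds=\mathbb E\sum_{n,n'\ge N}q^{n+n'-2N}e(X_n,X'_{n'})\operatorname{length}(I_n\cap I'_{n'}).$$
The lengths are at most one, so this is bounded by (8). Since $\mathbb EY(F)=\sum_l\int f\mathbf 1_F\,ds$, the Cauchy–Schwarz inequality finishes the proof. ∎

The next lemma is a standard chaining estimate. It concerns only the path $X$.

**Lemma 5.** *For $0<a<1\le A$ there are $c,r_0>0$, depending also on $a$ and $A$, with the following property. If $r\ge r_0$ and $d(i,j)\le Ar$, then with probability at least $c$ the chain started at $j$ satisfies*
$$X_n\in B(i,d(i,j)+r)\ \text{ for }n\le Ar^\beta,\qquad X_n\in B(i,r)\ \text{ for }ar^\beta\le n\le Ar^\beta.$$

*Proof.* Let $\rho\ge4$, $N=\lceil\rho^\beta\rceil$ and $d(k,l)\le2\rho$. Summing the lower bound in (H3) over $B(l,\rho-1)$ gives $\mathbb P_k(X_N\in B(l,\rho))\ge2c_1$.

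Summing the upper bound over dyadic annuli shows that $\max_{n\le N}\mathbb P_k(d(k,X_n)>K\rho/2)\to0$ as $K\to\infty$, uniformly in $k$ and $\rho$. By the strong Markov property, the probability of leaving $B(k,K\rho)$ within $N$ steps is at most twice the supremum of this quantity over $k$. Fix $K$ so that this probability is at most $c_1$. Then, with probability at least $c_1$, the chain passes from $k$ into $B(l,\rho)$ in $N$ steps without leaving $B(k,K\rho)$.

Take $\rho=\lfloor\delta r\rfloor$, where $(K+1)\delta\le1$ and $4A\delta^{\beta-1}\le a$. Apply the preceding estimate repeatedly, with targets $l$ that advance by $\rho$ along a geodesic from $j$ to $i$ and then remain at $i$. The target reaches $i$ within $(Ar/\rho+1)N\le ar^\beta$ steps. The number of repetitions needed to cover $Ar^\beta$ steps is bounded independently of $r$. ∎

For $z=(i,t)$ define the forward cylinder
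$$Q_r(z)=B(i,r)\times[t+r^\beta,t+2r^\beta].$$
Given $x$, we call a cylinder $Q$ *$\lambda$-full* if $|Q\cap\{x<\lambda\}|\le\varepsilon|Q|$, with the constant $\varepsilon$ of the next result.

**Proposition 2.** *Let $A=2^{\beta+1}$. There are $\varepsilon,c,r_0>0$ such that the following holds for $r\ge r_0$. Let $z=(i,t)$ and $z'=(j,t')$ satisfy $d(i,j)\le Ar$ and $3r^\beta\le t'-t\le Ar^\beta$. If $x\ge0$ is a supersolution in $B(i,d(i,j)+r)\times[t,t']$ and $Q_r(z)$ is $\lambda$-full, then $x(z')\ge c\lambda$.*

*Proof.* Start the walker at $z'$. Put $N=\lfloor r^\beta/(4\kappa+4\bar\tau)\rfloor$, and divide the indices $n\ge0$ into consecutive blocks of length $N$. Call a block *regular* if the sums over it satisfy
$$\sum\xi_n\le2N,\qquad\sum(\xi_n\wedge1)\ge N/2,\qquad\sum\theta_n\le2\bar\tau N.$$
A regular block lasts at most $r^\beta/2$, and its intervals $I_n$ have total length at least $N/(2\kappa)$. Fix an integer $J$ such that $JN/(2\kappa)>Ar^\beta$ for all large $r$.

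Let $\Gamma$ be the event that the first $J$ blocks are regular, that $X_n\in B(i,d(i,j)+r)$ for $n\le JN$, and that $X_n\in B(i,r)$ for $N\le n\le JN$. The conditions on $X$ have probability bounded below, by Lemma 5. Those on $\xi$ are independent of $X$ and have probability tending to one. Given $X$, $\xi$ and the earlier delays, the delay condition of each block has probability at least $1/2$, by (H4) and Markov's inequality. Hence $\mathbb P(\Gamma)\ge c_2>0$ for large $r$.

On $\Gamma$ we have $T_N>t+2r^\beta$ and $T_{JN}<t$. So one of these blocks, other than the first, is spent entirely in $Q=Q_r(z)$, and
$$Y(Q)\ge q^{JN}N/(2\kappa)\ge c_3N.$$
For $F=Q\cap\{x<\lambda\}$, Lemma 4 and (H3) give $\mathbb EY(F)\le C\sqrt\varepsilon\,N$. Choose $\varepsilon$ so small that $\mathbb P(Y(F)\ge c_3N)\le c_2/2$.

With probability at least $c_2/2$, then, $\Gamma$ occurs and $(X_n,s)\in Q\setminus F$ for some $n<JN$ and some $s\in I_n$. Since $\dot x_l\ge-\kappa x_l$ and $T_n-s\le1$, this implies $x(Z_n)\ge e^{-\kappa}\lambda$. Now apply Lemma 1(2). ∎

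For a vertex $o$ and a scale $R$, put
$$D=B(o,8R)\times[0,8R^\beta],\qquad\Omega=B(o,2R)\times[0,3R^\beta],$$
$$Q^-=B(o,R)\times[R^\beta,2R^\beta],\qquad Q^+=B(o,R)\times[7R^\beta,8R^\beta].$$
Let $r_1=\max(r_0,2\bar\tau+2)$, with $r_0$ from Proposition 2.

**Proposition 3.** *There are $C,\sigma>0$ such that, if $R\ge r_1$ and $x\ge0$ is a supersolution in $D$ with $\inf_{Q^+}x\le1$, then*
$$|\Omega\cap\{x\ge\lambda\}|\le C\lambda^{-\sigma}|\Omega|\qquad\text{for all }\lambda>0.$$

*Proof.* For $k\ge0$ let $\Omega_k=B(o,(2+2^{-k})R)\times[0,(3+2^{-k})R^\beta]$. We use the scales $r=2^{-l}R\ge r_1$, $l\ge0$. There is a constant $M\ge2$ such that, for all $z=(i,t)\in\Omega_0$:

- **(a)** At the smallest scale $r$, we have $x\ge x(z)/M$ on $Q_r(z)$.
- **(b)** If $Q_r(z)$ is $\lambda$-full, then $x\ge\lambda/M$ on $Q_{2r}(z)$ when $r<R$, and on $Q^+$ when $r=R$.

Statement (b) is Proposition 2. For (a), note that $x_i(s)\ge e^{-\kappa(s-t)}x_i(t)$ for $s\ge t$, and that every delay distribution gives mass at least $1/2$ to $[0,2\bar\tau]$. Integrating the inequality for a neighbor $j$ therefore yields $x_j(t+2\bar\tau+1)\ge c\,x_i(t)$. At most $r<2r_1$ such steps reach any point of $B(i,r)$, and they take time at most $r^\beta$. This proves (a).

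Iterating (b) and using $\inf_{Q^+}x\le1$, we find that
$$Q_{2^{-l}R}(z)\text{ is }\lambda\text{-full}\quad\Longrightarrow\quad\lambda\le M^{l+1}.\tag{9}$$

Let $W_k=\Omega_k\cap\{x\ge M^{k+2}\}$. For $k\ge1$ and $z\in W_k$, let $r(z)$ be the smallest scale at which $Q_r(z)$ is not $M^{k+2}$-full. It exists by (9) with $l=0$. Write $Q(z)=Q_{r(z)}(z)$.

By (a) or (b), $x\ge M^{k+1}$ on $Q(z)$. Then (9) gives $r(z)\le2^{-k}R$, and hence $Q(z)\subset\Omega_{k-1}$. Consequently
$$|Q(z)\cap(W_{k-1}\setminus W_k)|>\varepsilon|Q(z)|.$$

In the metric $\max(d(i,j),|t-s|^{1/\beta})$, the cylinder $Q(z)$ lies in the ball of radius $2r(z)$ about $z$. The ball of radius $10r(z)$ has measure at most $C|Q(z)|$. Vitali's covering lemma thus provides disjoint cylinders $Q(z_m)$ with $|W_k|\le C\sum_m|Q(z_m)|$. It follows that
$$|W_k|\le C\varepsilon^{-1}\big(|W_{k-1}|-|W_k|\big).$$
So $|W_k|$ decreases geometrically. Since $|W_0|\le C|\Omega|$, the proposition follows. ∎

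We can now prove the second main result. For $z=(i,t)$, let $\mathcal C_r(z)=B(i,r)\times[t-r^\beta,t]$.

**Theorem 3.** *Let the network be connected and undirected, and assume (H3) and (H4). There are $C,\alpha>0$, depending only on $p_0,\beta,C_0,\kappa,\bar\tau$, with the following properties.*

1. *If $x$ takes values in $[0,1]$ and is a solution in $\mathcal C_R(z)$, then $\operatorname{osc}_{\mathcal C_r(z)}x\le C(r/R)^\alpha$ for $1\le r\le R$.*
2. *System (2) reaches consensus. For histories with values in $[0,1]$ and all $t>0$,*
$$|x_i(t)-x_j(t)|\le C\big(d(i,j)\,t^{-1/\beta}\big)^\alpha.$$
3. *If the delay distributions are supported in $[0,\bar\tau]$, then for $R\ge r_1$ every nonnegative solution in $D$ satisfies*
$$\sup_{Q^-}x\le C\inf_{Q^+}x.$$

*Proof.* (1) The distant past is handled as in Silvestre's argument for nonlocal equations [16]. By Proposition 3 there is $c_*\in(0,\frac14]$ such that a nonnegative supersolution in $D$ that is at least $1/2$ on half of $\Omega$ is at least $2c_*$ on $Q^+$.

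Choose $\Lambda\ge16$ with $64\kappa\bar\tau\Lambda^{-\beta}\le c_*$, and put $R_k=\Lambda^{-k}R$. It suffices to show that $\operatorname{osc}_{\mathcal C_{R_k}(z)}x\le(1-c_*)^k$ as long as $R_k\ge r_1$. This is clear for $k=0$.

Suppose it holds up to $k$, and let $\rho=R_{k+1}\ge r_1$. Translate the sets $D,\Omega,Q^+$ of scale $\rho$ so that $Q^+=\mathcal C_\rho(z)$. For a suitable sign and constant, $y=\pm(1-c_*)^{-k}x+\text{const}$ takes values in $[0,1]$ on $\mathcal C_{R_k}(z)$ and is at least $1/2$ on half of $\Omega$. By the induction hypothesis and the global bound on $x$, we have $y\ge-2^m$ on $\mathcal C_{\Lambda^mR_k}(z)$ for every $m\ge1$.

Hence, for $(j,s)\in D$ and a neighbor $l$ of $j$, the negative part of $y$ satisfies
$$y_l^-(s-\theta)\le\sum_{m\ge0}2^{m+1}\mathbf 1_{\{\theta>(\Lambda^mR_k)^\beta/2\}}.$$
By (H4), the contribution of $y^-$ to the right side of (2) has size at most $\delta=8\kappa\bar\tau R_k^{-\beta}$. Therefore $y^+_j(s)+\delta(s-t+8\rho^\beta)^+$ is a nonnegative supersolution in $D$. We conclude that $y\ge2c_*-8\delta\rho^\beta\ge c_*$ on $Q^+$, which completes the induction.

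(2) Apply (1) with $R=t^{1/\beta}$ and $r=d(i,j)$. The cases $i=j$ and $r>R$ are trivial.

(3) By scaling, it suffices to bound $\sup_{Q^-}x$ when $\inf_{Q^+}x\le1$. Suppose that $x(z)\ge1$, that $\mathcal C_{2r}(z)\subset\Omega$, and that $x\le2x(z)$ on $\mathcal C_{2r}(z)$. If $r\ge\bar\tau+1$, the equation in $\mathcal C_r(z)$ involves only values in $\mathcal C_{2r}(z)$. So (1) applies there to $\min(x/(2x(z)),1)$.

Thus there are constants $h\in(0,1)$ and $r_2$ such that $x\ge x(z)/2$ on $\mathcal C_{hr}(z)$ whenever $r\ge r_2$. By doubling, $|\mathcal C_{hr}(z)|\ge c(r/R)^\omega|\Omega|$ for some constant $\omega>0$. Proposition 3 then gives
$$r\le C_1R\,x(z)^{-\sigma/\omega}.\tag{10}$$

Also, (a) and (9) give $x\le(4R)^\gamma$ on $\Omega$, where $\gamma=\log_2M$. Let $b=\min(\sigma/\omega,1/\gamma)$ and $C_2>\max(C_1,4r_2)$. For $z\in\Omega$ with $x(z)\ge1$, the radius $r=C_2Rx(z)^{-b}$ is at least $r_2$ and violates (10). Hence $\mathcal C_{2r}(z)$, if it lies in $\Omega$, contains a point at which $x>2x(z)$.

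Suppose $z_0\in Q^-$ has $x(z_0)\ge1$ and $\sum_{k\ge0}2C_2(2^kx(z_0))^{-b}\le1$. Starting from $z_0$, this step can be repeated indefinitely, because the total displacement is at most $R$ in space and $R^\beta$ in time. Then $x$ is unbounded on $\Omega$, a contradiction. So $x$ is bounded on $Q^-$ by a constant. ∎

## 6 Concluding remarks

Even without delays, Theorem 3 allows the speed measure $\mu_i/g_i(t)$ to oscillate arbitrarily in time, which obstructs the usual energy methods. Dembo, Huang and Zheng [17] prove a Harnack inequality for time-dependent weights whose vertex measures are monotone or slowly varying.

In the continuum, Chen and Safonov [18] show that the Harnack inequality fails for $\rho(y,t)u_t=(a(y,t)u_y)_y$ with coefficients bounded above and below. Theorem 3 implies that it holds, in every dimension, when the diffusion matrix is symmetric and independent of time.

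**Corollary 2.** *Let $A(y)$, $y\in\mathbb R^d$, be a smooth symmetric matrix with eigenvalues in $[\kappa^{-1},\kappa]$, and let $\rho(y,t)\in[\kappa^{-1},\kappa]$ be continuous. There is $C$, depending only on $d$ and $\kappa$, such that every smooth solution $u\ge0$ of $\rho u_t=\operatorname{div}(A\nabla u)$ near $\{|y|\le CR\}\times[0,8R^2]$ satisfies*
$$\sup_{|y|\le R,\ R^2\le t\le2R^2}u\ \le\ C\inf_{|y|\le R,\ 7R^2\le t\le8R^2}u.$$

*Proof.* By scaling, take $R=1$. Following Motzkin and Wasow [19], write
$$A(y)=\sum_{k\in\mathcal K}a_k(y)kk^\top$$
with smooth coefficients $c\le a_k\le C$. Here $\mathcal K\subset\mathbb Z^d\setminus\{0\}$ is finite and contains the coordinate vectors but no opposite pair, and $\mathcal K,c,C$ depend only on $d,\kappa$.

To obtain this form, note that each positive definite matrix is interior to a cone spanned by finitely many $kk^\top$. A partition of unity then gives smooth nonnegative coefficients on the compact set of matrices with eigenvalues in $[(2\kappa)^{-1},\kappa]$. Apply these to $A-c\sum_{\mathcal K}kk^\top$ with $c$ small.

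Give the edge $\{i,i+k\}$ of $\mathbb Z^d$ the weight $a_k(h(i+k/2))$. This network satisfies (H3) with $\beta=2$, uniformly in $h$. With $N=\sqrt d/h$, the function $u(hi,s/N^2)$ solves the undelayed equation (2) with gains $\mu_i/(d\rho)$, up to an error $o(h^2)$.

By the maximum principle, on the set $D$ of scale $N$ this function differs by $o(1)$ from the exact, nonnegative solution with the same initial and boundary values. The ball $B(0,N)$ contains all $i$ with $|hi|\le1$. Apply Theorem 3(3) and let $h\to0$. ∎

Averaging on infinite graphs with updates at random Poisson times is studied in [20, 21]. In the present paper the timing is deterministic and may be adversarial.

We have not characterized all networks whose consensus withstands time-varying delays. Theorem 1 shows that (H1) is not sufficient, while Theorems 2 and 3 give two independent sufficient conditions. The lamplighter graph over $\mathbb Z$ is covered by none of these results. Directed networks also remain open, since the symmetry of the weights is essential in Lemmas 2–4.

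## References

1. F. M. Atay, On the duality between consensus problems and Markov processes, with application to delay systems, *Markov Process. Related Fields* 22 (2016), 537–553; arXiv:2512.22554.
2. L. Moreau, Stability of continuous-time distributed consensus algorithms, *Proc. 43rd IEEE Conf. Decision and Control* (2004).
3. W. Lu, F. M. Atay, J. Jost, Consensus and synchronization in discrete-time networks of multi-agents with stochastically switching topologies and time delays, *Netw. Heterog. Media* 6 (2011).
4. A. V. Proskurnikov, G. C. Calafiore, Delay robustness of consensus algorithms: continuous-time theory, *IEEE Trans. Automat. Control* 68 (2023), 5301–5316.
5. Y. Derriennic, Lois « zéro ou deux » pour les processus de Markov, *Ann. Inst. H. Poincaré B* 12 (1976).
6. V. A. Kaimanovich, A. M. Vershik, Random walks on discrete groups: boundary and entropy, *Ann. Probab.* 11 (1983).
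7. A. Dvoretzky, P. Erdős, Some problems on random walk in space, *Proc. Second Berkeley Symp.* (1951).
8. E. M. Stein, On the maximal ergodic theorem, *Proc. Natl. Acad. Sci. USA* 47 (1961).
9. D. Blackwell, D. Freedman, The tail σ-field of a Markov chain and a theorem of Orey, *Ann. Math. Statist.* 35 (1964).
10. I. Benjamini, O. Schramm, Harmonic functions on planar and almost planar graphs and manifolds, via circle packings, *Invent. Math.* 126 (1996).
11. T. Delmotte, Parabolic Harnack inequality and estimates of Markov chains on graphs, *Rev. Mat. Iberoam.* 15 (1999).
12. A. Grigor'yan, A. Telcs, Harnack inequalities and sub-Gaussian estimates for random walks, *Math. Ann.* 324 (2002).
13. N. V. Krylov, M. V. Safonov, A certain property of solutions of parabolic equations with measurable coefficients, *Izv. Akad. Nauk SSSR Ser. Mat.* 44 (1980).
14. D. Coppersmith, P. Tetali, P. Winkler, Collisions among random walks on a graph, *SIAM J. Discrete Math.* 6 (1993).
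15. M. Pierre, D. Schmitt, Blowup in reaction-diffusion systems with dissipation of mass, *SIAM J. Math. Anal.* 28 (1997).
16. L. Silvestre, Hölder estimates for solutions of integro-differential equations like the fractional Laplace, *Indiana Univ. Math. J.* 55 (2006).
17. A. Dembo, R. Huang, T. Zheng, Random walks among time increasing conductances: heat kernel estimates, *Probab. Theory Related Fields* 175 (2019); arXiv:1705.07534.
18. G. Chen, M. Safonov, On second order elliptic and parabolic equations of mixed type, *J. Funct. Anal.* 272 (2017); arXiv:1401.0351.
19. T. S. Motzkin, W. Wasow, On the approximation of linear elliptic differential equations by difference equations with positive coefficients, *J. Math. and Physics* 31 (1953).
20. D. Elboim, Y. Peres, R. Peretz, The asynchronous DeGroot dynamics, *Random Structures Algorithms* 65 (2024).
21. N. Gantert, T. Vilkas, The averaging process on infinite graphs, arXiv:2408.06859.
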